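\documentclass[letterpaper,10pt,journal,twoside]{IEEEtran}

\usepackage{amsmath,amssymb,mathtools}
\usepackage{cite}
\allowdisplaybreaks

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\X}{\mathbb{X}}
\newcommand{\U}{\mathbb{U}}
\newcommand{\ball}{\mathcal{B}}
\newcommand{\Des}{\mathcal{D}}
\newcommand{\Haus}{\mathcal{H}}
\newcommand{\eps}{\varepsilon}
\newcommand{\id}{\mathrm{id}}
\newcommand{\Var}[1]{(\mathrm{Var}_{#1})}
\newcommand{\Fix}[1]{(\mathrm{Fix}_{#1})}

\begin{document}

\title{Smooth sample-and-hold stabilization of control-affine systems under non-smooth control Lyapunov functions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
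Non-smooth control Lyapunov functions (CLFs) are usually turned into discontinuous feedbacks, which are then applied in the sample-and-hold mode. This work determines when the discontinuities are unavoidable. The setting is a control-affine system with a compact convex input set and a locally Lipschitz, directionally differentiable CLF. Smooth feedbacks, which may depend on the sampling period, realize the decay rate of the CLF (up to any tolerance, on compact sets away from the origin, for all small periods) if and only if the sets of descent controls are contractible at each single state. More generally, the connectivity of these sets determines the least dimension of the set of discontinuities. The criterion fails in continuous time. From Milnor's exotic diffeomorphism of the six-sphere, a smooth system on $\R^7$ with an everywhere differentiable CLF is constructed. It is practically stabilizable by smooth sample-and-hold feedbacks, but no continuous static feedback stabilizes it in continuous time, even locally. With unconstrained inputs, a bi-Lipschitz change of coordinates maps its trajectories onto those of a smooth system that is globally asymptotically stable under zero input. Hence, continuous stabilizability is not a topological property of the set of trajectories.
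\end{abstract}

\section{Introduction}\label{sec:intro}

\IEEEPARstart{C}{ontrollability} does not guarantee stabilizability by a continuous static feedback, as the conditions of Brockett \cite{Brockett} and Coron \cite{Coron} show. Topological conditions of this kind are still being refined \cite{Kvalheim-obstr,Christopherson,Jongeneel}. On the positive side, Artstein's theorem \cite{Artstein} converts a $C^1$ control Lyapunov function (CLF) of a control-affine system into a feedback that is continuous away from the origin. A non-smooth CLF does the same if it decays in the strong sense of Clarke's generalized gradients, because a smooth CLF then exists \cite{Rifford-gradients}; see also \cite{LedyaevSontag}. For other non-smooth CLFs, the general constructions give discontinuous feedbacks in the sample-and-hold framework \cite{CLSS,Kellett,Braun,Osinenko-survey}. The geometry of such discontinuities was studied in \cite{Rifford-strat,Baryshnikov}.

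Osinenko, Beckenbach and Streif \cite{OBS} pointed out that the optimization problems behind these feedbacks are solved only approximately. They proved practical stability under approximate optimizers, assuming that the difference quotients of the CLF converge locally uniformly, and asked about the role of this uniformity. The present work keeps the convergence, drops the uniformity, and treats the tolerance as a design freedom: how regular can a feedback be made if it has to realize the decay of the CLF only approximately?

There are two main results. Theorem \ref{thm:criterion} answers the question for control-affine systems with compact convex input sets and locally Lipschitz, directionally differentiable CLFs. The answer depends only on the topology of the sets of descent controls, taken one state at a time. In particular, Artstein's theorem holds in the sample-and-hold sense for merely differentiable, locally Lipschitz CLFs. Theorem \ref{thm:gap} shows that, in continuous time, it is false for such CLFs in dimension seven. The obstruction there is invisible to every condition that is invariant under homeomorphisms of the state space which preserve trajectories.

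Several classical ideas are used. Extension over skeleta is the method of obstruction theory and of Michael's selection theorem \cite{Michael}. The topology of descent directions is a basic object of stratified Morse theory \cite{GM}, and continuous descent underlies the weak slope of \cite{DM}. The counterexample combines Milnor's diffeomorphism \cite{Milnor}, Gromoll's filtration \cite{Gromoll}, Cerf's relation between pseudo-isotopies and functions without critical points \cite{Cerf}, and Alexander's rescaling trick \cite{Alexander}. The closest work in stability theory is that of Kvalheim \cite{Kvalheim-spaces}, who related families of asymptotically stable vector fields to diffeomorphism groups of discs.

Section \ref{sec:prelim} fixes the setting and Section \ref{sec:aim} formulates the problem. The results are proved in Section \ref{sec:results} and discussed in Section \ref{sec:discussion}. Section \ref{sec:case} treats the nonholonomic integrator.

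\textit{Notation}: $\ball_R$ is the closed ball of radius $R$ about the origin of $\R^n$, and $\Omega := \R^n \setminus \{0\}$. Smooth means $C^\infty$. A polyhedron is a finite union of simplices, and one of dimension $-1$ is empty. $\Haus^d$ is the $d$-dimensional Hausdorff measure, so $\Haus^0$ counts points.

\section{Preliminaries}\label{sec:prelim}

The systems under study have the form
\begin{equation}
 \dot x = f(x,u) = f_0(x) + \textstyle\sum_{i=1}^m u_i f_i(x), \quad u \in \U,
 \tag{Sys}\label{eqn:sys}
\end{equation}
with locally Lipschitz vector fields $f_0,\dots,f_m$ on $\R^n$. Unless stated otherwise, $\U \subset \R^m$ is non-empty, compact and convex. A feedback $\kappa: \R^n \to \U$ is applied with a sampling period $\delta>0$:
\begin{equation}
 \dot x(t) = f\big(x(t), \kappa(x(i\delta))\big), \quad t \in [i\delta,(i+1)\delta).
 \tag{SH}\label{eqn:SH}
\end{equation}
The state reached from $x$ in time $\delta$ under a constant input $u$ is written $x^+_\delta(x,u)$.

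A \emph{CLF with decay rate $w$} is a continuous, proper, positive-definite function $V:\R^n \to \R$, locally Lipschitz on $\Omega$, such that
\begin{equation}
 \inf_{u \in \U} D_{f(x,u)} V(x) \le -w(x), \quad x \in \Omega.
 \tag{Dec}\label{eqn:dec}
\end{equation}
Here, $w: \Omega \to (0,\infty)$ is continuous and
\begin{equation}
 D_\vartheta V(x) := \liminf_{h \to 0^+} \tfrac{V(x+h\vartheta) - V(x)}{h}.
 \tag{Dini}\label{eqn:dini}
\end{equation}
By the Lipschitz conditions, for each compact $\X \subset \Omega$,
\begin{equation}
 V(x^+_\delta(x,u)) = V(x+\delta f(x,u)) + O(\delta^2)
 \label{eqn:euler}
\end{equation}
as $\delta \to 0$, uniformly on $\X \times \U$.

A set is \emph{$(k-1)$-connected} if, for $0 \le j \le k$, each continuous map from the boundary of a $j$-dimensional ball into the set extends to a continuous map of the ball into the set. For $k=0$, this means non-empty. For $k=1$, it means non-empty and path-connected.

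Two results from the literature will be needed. The first is a special case of Horn's fixed point theorem \cite[Theorem~6]{Horn}. Let $0<r<R<R^*$, and let $P:\R^n \to \R^n$ be continuous. If its iterates satisfy $P^i(\ball_R) \subset \ball_{R^*}$ for all $i$, and $P^i(\ball_R) \subset \ball_r$ for all large $i$, then $P$ has a fixed point in $\ball_r$.

The second is due to Milnor \cite[Theorem~5]{Milnor}: some orientation-preserving diffeomorphism of the sphere $S^6$ is not smoothly isotopic to the identity. By the disc theorem \cite[Chapter~8]{Hirsch}, it can be taken to be the identity near a point. Stereographic projection then gives a compactly supported diffeomorphism of $\R^6$ that cannot be joined to the identity by a smooth isotopy supported in a fixed compact set. Any compactly supported diffeomorphism with this property is called \emph{exotic}.

\section{Work aim and contributions}\label{sec:aim}

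Sample-and-hold stability proofs rest on a guaranteed decrease per sample. The following notion allows a tolerance in it.

\begin{definition}\label{def:feedback}
Let $\X \subset \Omega$ and $\delta,\eta>0$. A map $\kappa:\R^n \to \U$ is a \emph{$(\delta,\eta)$-feedback on $\X$} if
\[
 V\big(x^+_\delta(x,\kappa(x))\big) \le V(x) - \delta\,(w(x) - \eta), \quad x \in \X .
\]
\end{definition}

The aim is to find the best regularity of such feedbacks for small $\delta$ and $\eta$. One hypothesis is placed on the CLF.

\begin{assumption}\label{asm:dir}
For all $x \in \Omega$ and $\vartheta \in \R^n$, the lower limit in \eqref{eqn:dini} is a limit.
\end{assumption}

This covers semiconcave, semialgebraic and difference-of-convex CLFs. It is no restriction on the system, since asymptotically controllable systems have CLFs that are locally semiconcave on $\Omega$ \cite{Rifford-exist}. For a \emph{fixed} $x$, the difference quotients are equi-Lipschitz in $\vartheta$ on bounded sets when $h$ is small. Therefore, they converge uniformly on such sets, and $\vartheta \mapsto D_\vartheta V(x)$ is Lipschitz and positively homogeneous.

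Assumption 1 of \cite{OBS} also requires local uniformity in $x$, and this forces $V \in C^1$. Indeed, $D_\vartheta V(x)$ is then jointly continuous, as a locally uniform limit of continuous functions. Splitting the increment from $x$ to $x+h\vartheta+h\vartheta'$ at the point $x+h\vartheta$ shows that it is additive, hence linear, in $\vartheta$. Thus, the uniform case falls under Artstein's theorem.

For $x \in \Omega$, $h>0$ and $u \in \U$, define
\begin{align*}
 Q(x,h,u) &:= \tfrac{V(x+hf(x,u)) - V(x)}{h} + w(x), \\
 Q(x,0,u) &:= D_{f(x,u)}V(x) + w(x).
\end{align*}
The function $Q$ is continuous where $h>0$. The \emph{descent sets} are
\begin{equation}
 \Des_\eta(x) := \{ u \in \U : Q(x,0,u) < \eta \}, \quad x \in \Omega, \ \eta>0 .
 \label{eqn:descent}
\end{equation}
They are open in $\U$, and non-empty by \eqref{eqn:dec}.

The \textbf{main difficulty} is that $\Des_\eta(x)$ need not be lower semicontinuous in $x$. Moreover, the step lengths for which $Q(x,0,u)$ predicts $Q(x,h,u)$ need not have a locally uniform bound. Selection theorems therefore do not apply to \eqref{eqn:descent}. The \textbf{contribution} of this work is to show that sampling removes this difficulty entirely, whereas in continuous time it can prevent stabilization.

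\section{Theoretical results}\label{sec:results}

\begin{theorem}\label{thm:criterion}
Let $V$ be a CLF with decay rate $w$ for \eqref{eqn:sys}, with $\U$ compact and convex, and let Assumption \ref{asm:dir} hold. For each integer $0 \le k \le n$, the following are equivalent.
\begin{enumerate}
\item[(a)] All the descent sets \eqref{eqn:descent} are $(k-1)$-connected.
\item[(b)] For every compact $\X \subset \Omega$, every $\eta>0$ and all sufficiently small $\delta>0$, there is a $(\delta,\eta)$-feedback on $\X$ that is smooth outside a polyhedron of dimension at most $n-k-1$.
\item[(c)] For every closed ball $\X \subset \Omega$ and every $\eta>0$, there are arbitrarily small $\delta>0$ admitting a $(\delta,\eta)$-feedback on $\X$ whose discontinuity points in $\X$ form an $\Haus^{n-k}$-null set.
\end{enumerate}
For $k=n$, the feedbacks in (b) are smooth on $\R^n$, and (a) holds if and only if all the descent sets are contractible.
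\end{theorem}

\begin{IEEEproof}
There are four steps. The first introduces two forms of continuous descent on polyhedra. The second derives them from (a) by induction on the dimension. The third builds the feedback in (b), which trivially implies (c). The fourth leads from (c) back to (a). Lemmas \ref{lem:concat} and \ref{lem:position} are proved in the appendix.

\textbf{Step 1. Variable and fixed steps}

Below, $K$ ranges over all polyhedra of dimension at most $j$, and $\gamma$ over all continuous maps $K \to \X$.

\smallskip
\noindent $\Var{j}$: For every compact $\X \subset \Omega$ and all $\eta, h_+>0$, there is $h_- \in (0,h_+]$ with the following property. For all $K,\gamma$, there are continuous $h: K \to [h_-,h_+]$ and $u:K \to \U$ such that
\[
 Q(\gamma(a),h(a),u(a)) \le \eta, \quad a \in K.
\]

\noindent $\Fix{j}$: For every compact $\X \subset \Omega$ and every $\eta>0$, there is $\delta_0>0$ with the following property. For all $K,\gamma$ and all $t_0 \in (0,\delta_0]$, there is a continuous $v: K \times [t_0,\delta_0] \to \U$ such that
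\[
 Q(\gamma(a),t,v(a,t)) \le \eta, \quad a \in K, \ t \in [t_0,\delta_0].
\]

It is essential that $h_-$ does not depend on $\gamma$. This allows variable steps to be concatenated and averaged, and so $\Var{j}$ implies $\Fix{j}$ (Lemma \ref{lem:concat}). The property $\Fix{-1}$ is vacuously true.

\textbf{Step 2. Induction on the dimension}

Assume (a) and $\Fix{j-1}$, where $0 \le j \le k$. It is shown that $\Var{j}$ holds.

Fix $\X,\eta,h_+$, put $\eps := \eta/3$, and take $\delta_0$ from $\Fix{j-1}$ for the data $\X,\eps$. For each $y \in \X$, Assumption \ref{asm:dir} gives $0<h_y \le \min\{h_+,\delta_0\}$ such that $|Q(y,h_y,u) - Q(y,0,u)| \le \eps/2$ on $\U$. Since $Q(\cdot,h_y,\cdot)$ is continuous and $\U$ is compact, $y$ has an open neighborhood $O_y \subset \Omega$ with
\begin{equation}
 |Q(x,h_y,u) - Q(y,0,u)| < \eps, \quad x \in O_y,\ u \in \U.
 \label{eqn:one-scale}
\end{equation}
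Select finitely many $O_y$ that cover $\X$, and let $h_-$ be the smallest of the corresponding $h_y$.

Now let $K,\gamma$ be given. Triangulate $K$ so finely that $\gamma$ maps each simplex into one of the selected sets. Apply $\Fix{j-1}$ with $t_0 = h_-$ to the $(j-1)$-skeleton $K'$. This yields a continuous $v$ with
\begin{equation}
 Q(\gamma(b),t,v(b,t)) \le \eps, \quad b \in K', \ t \in [h_-,\delta_0].
 \label{eqn:skeleton}
\end{equation}
On $K'$, set $h := h_-$ and $u := v(\cdot,h_-)$.

These maps must be extended to each $j$-simplex $\sigma$. Choose a selected $O_y \supset \gamma(\sigma)$. By \eqref{eqn:one-scale},
\begin{equation}
 Q(\gamma(a),h_y,u') < 3\eps, \quad a \in \sigma, \ u' \in \Des_{2\eps}(y).
 \label{eqn:inner}
\end{equation}
If $j=0$, take $h = h_y$ and any $u \in \Des_{2\eps}(y)$.

Let $j \ge 1$. By \eqref{eqn:one-scale} and \eqref{eqn:skeleton}, $v(\cdot,h_y)$ maps $\partial\sigma$ into $\Des_{2\eps}(y)$. By (a), it has a continuous extension $\bar v: \sigma \to \Des_{2\eps}(y)$. Write the points of $\sigma$ as
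\[
 a = c + (1-s)(b-c), \quad b \in \partial\sigma, \ s \in [0,1],
\]
where $c$ is the barycenter. By \eqref{eqn:skeleton} and compactness, there is $s_0 \in (0,1)$ such that, for all $b \in \partial\sigma$,
\begin{equation}
 Q(\gamma(a),t,v(b,t)) \le 3\eps, \quad s \le s_0, \ t \in [h_-,\delta_0].
 \label{eqn:collar}
\end{equation}
On the collar $s \le s_0$, let the step grow from $h_-$ to $h_y$:
\[
 h(a) := h_- + \tfrac{s}{s_0}(h_y - h_-), \quad u(a) := v(b,h(a)).
\]
On the inner simplex $s \ge s_0$, set
\[
 h(a) := h_y, \quad u(a) := \bar v\big(c + \tfrac{a-c}{1-s_0}\big).
\]
The two definitions agree at $s=s_0$, and match the data on $K'$ at $s=0$. By \eqref{eqn:inner} and \eqref{eqn:collar}, $Q(\gamma(a),h(a),u(a)) \le \eta$ on $\sigma$. This proves $\Var{j}$. By Lemma \ref{lem:concat} and induction, (a) implies $\Fix{k}$.

\textbf{Step 3. Construction of the feedback}

Fix $\X$ and $\eta$, and choose a polyhedron $N \subset \Omega$ whose interior contains $\X$. Take $\delta_0$ from $\Fix{k}$ for the data $N,\eta/4$. Let $\delta \le \delta_0$ be so small that the error in \eqref{eqn:euler} is at most $\delta\eta/4$ on $\X \times \U$. Triangulate $N$ so finely that $Q(\cdot,\delta,u)$ varies by at most $\eta/4$ on each simplex, for each $u \in \U$. On the $k$-skeleton $K$, the property $\Fix{k}$ gives a continuous $v:K \to \U$ with $Q(x,\delta,v(x)) \le \eta/4$.

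In the barycentric subdivision, let $\Sigma$ be the subcomplex spanned by the barycenters of the original simplices of dimension greater than $k$. Its simplices have at most $n-k$ vertices, so $\dim \Sigma \le n-k-1$. For $x \in N \setminus \Sigma$, delete the barycentric coordinates of $x$ at the vertices of $\Sigma$ and normalize the others. This defines a continuous map $\pi: N \setminus \Sigma \to K$ such that $x$ and $\pi(x)$ lie in a common original simplex.

Set $\kappa_1 := v \circ \pi$ on $N \setminus \Sigma$. For $x \in \Sigma$, let $\kappa_1(x)$ be the value of $v$ at a vertex of an original simplex containing $x$. Then $Q(x,\delta,\kappa_1(x)) \le \eta/2$ on $N$.

On the open set $\operatorname{int} N \setminus \Sigma$, the continuous map $\kappa_1$ is a uniform limit of maps $\sum_i \chi_i(x) \kappa_1(x_i)$, where $\{\chi_i\}$ is a locally finite smooth partition of unity. These maps are smooth and take values in $\U$. Replacing $\kappa_1$ there by a close approximation gives $\kappa_2$ with $Q(x,\delta,\kappa_2(x)) \le 3\eta/4$ on $N$. Finally, put $\kappa := \chi\kappa_2 + (1-\chi)u_0$, where $u_0 \in \U$, and $\chi:\R^n \to [0,1]$ is smooth, supported in $\operatorname{int} N$ and equal to one on $\X$. Then $\kappa$ is smooth outside $\Sigma$, and is a $(\delta,\eta)$-feedback on $\X$ by \eqref{eqn:euler}.

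\textbf{Step 4. Necessity}

Assume (c). Fix $x_0 \in \Omega$, $\eta>0$ and $1 \le j \le k$; the case $j=0$ is covered by \eqref{eqn:dec}. Let $B$ be the closed unit ball of $\R^j$, and let $g:\partial B \to \Des_\eta(x_0)$ be continuous. Abbreviate
\[
 q(\vartheta) := D_\vartheta V(x_0), \quad F(u) := f(x_0,u), \quad \eps := \eta/4 .
\]
Choose $M>0$ so large that all points of $\U$ within distance $\operatorname{diam}\U/(M+1)$ of $g(\partial B)$ belong to $\Des_\eta(x_0)$. Write the points of $B$ as $a = sb$, with $s \in [0,1]$, $b \in \partial B$, and define a continuous map $\xi:B \to \R^n$ by
\[
 \xi(a) := Ms\,F(g(b)).
\]

For $x = x_0+\delta\zeta$, one has $x^+_\delta(x,u) = x_0 + \delta(\zeta + F(u)) + O(\delta^2)$. Assumption \ref{asm:dir} at $x_0$ therefore gives
\begin{equation}
 \begin{aligned}
 &\tfrac{1}{\delta}\big(V(x^+_\delta(x,u)) - V(x)\big) + w(x) \\
 &\qquad \longrightarrow q(\zeta+F(u)) - q(\zeta) + w(x_0)
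 \end{aligned}
 \label{eqn:blowup}
\end{equation}
as $\delta \to 0$, uniformly for $u \in \U$ and $\|\zeta\| \le \max_B\|\xi\|+1$. Let $\X \subset \Omega$ be a closed ball about $x_0$. Take a $(\delta,\eps)$-feedback $\kappa$ from (c), with $\delta$ so small that all these points $x$ lie in $\X$ and the error in \eqref{eqn:blowup} is at most $\eps$.

By Lemma \ref{lem:position}, there are continuous maps $\tilde\xi$, arbitrarily close to $\xi$, such that $\kappa$ is continuous at each point $x_0+\delta\tilde\xi(a)$. Then $v(a) := \kappa(x_0+\delta\tilde\xi(a))$ is continuous on $B$. Since $q$ is Lipschitz, a sufficiently close $\tilde\xi$ ensures
\begin{equation}
 q\big(\xi(a) + F(v(a))\big) + w(x_0) \le q(\xi(a)) + 3\eps .
 \label{eqn:tangent-decay}
\end{equation}
Define a continuous map $G:B \to \U$ by
\[
 G(a) := \frac{Ms\,g(b) + v(a)}{Ms+1}.
\]
As $F$ is affine, $(Ms+1)F(G(a)) = \xi(a) + F(v(a))$. Positive homogeneity of $q$ and \eqref{eqn:tangent-decay} yield
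\[
 Q(x_0,0,G(a)) \le \frac{Ms\,Q(x_0,0,g(b)) + 3\eps}{Ms+1} < \eta .
\]
Hence $G(B) \subset \Des_\eta(x_0)$. By the choice of $M$, the segments from $g(b)$ to $G(b)$, $b \in \partial B$, lie in $\Des_\eta(x_0)$ as well. So $g$ is null-homotopic in $\Des_\eta(x_0)$, which proves (a).

If $k=n$, then $\kappa$ has no discontinuities in $\X$, and the argument applies to every $j \ge 1$ with $\tilde\xi = \xi$. All homotopy groups of $\Des_\eta(x_0)$ then vanish. An open subset of a convex set in $\R^m$ has the homotopy type of a CW complex, so $\Des_\eta(x_0)$ is contractible by Whitehead's theorem. The converse is immediate.
\end{IEEEproof}

\begin{remark}\label{rem:dimension}
Let $k$ be the largest integer in $\{0,\dots,n\}$ for which (a) holds, and suppose $k<n$. Then $n-k-1$ is the exact dimension of the unavoidable discontinuities. By (b), a polyhedron of that dimension suffices. On the other hand, (c) fails for $k+1$. So, for some ball $\X$, some $\eta>0$ and all small $\delta$, every $(\delta,\eta)$-feedback on $\X$ is discontinuous on a set of positive $\Haus^{n-k-1}$-measure.
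\end{remark}

\begin{corollary}\label{cor:stab}
In the setting of Theorem \ref{thm:criterion}, let all the descent sets be contractible. This is the case, in particular, if $V$ is differentiable on $\Omega$. Let $R>r>0$ and $\bar V := \max_{\ball_R} V$.
\begin{enumerate}
\item[1)] There is $T>0$ such that, for each sufficiently small $\delta$, some smooth $\kappa:\R^n \to \U$ practically stabilizes \eqref{eqn:SH}: the trajectories from $\ball_R$ stay in $\{V \le 2\bar V\}$, and lie in $\ball_r$ for $t \ge T$.
\item[2)] Brockett's condition holds, in the sense that $f(\ball_r \times \U)$ is a neighborhood of the origin.
\end{enumerate}
\end{corollary}

\begin{IEEEproof}
If $V$ is differentiable at $x$, then $\Des_\eta(x)$ is convex and non-empty, hence contractible.

Choose $v>0$ with $\{V \le 3v\} \subset \ball_r$, so that $3v<\bar V$. Put $\X := \{v \le V \le \bar V\}$ and $\bar w := \min_{\X} w$. For small $\delta \le 1$, let $\kappa$ be a smooth $(\delta,\bar w/4)$-feedback on $\X$. Consider the maps
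\[
 P(x) := x^+_\delta(x,\kappa(x)), \quad P_d(x) := x + \delta\big(f(x,\kappa(x)) - d\big).
\]
Here, $\|d\| \le \min\{1,\bar w/(4L_V)\}$, and $L_V$ is a Lipschitz constant of $V$ near $\X$. For small $\delta$, by \eqref{eqn:euler}, each of these maps decreases $V$ by at least $\delta\bar w/4$ on $\X$. Also, starting in $\{V \le \bar V\}$, the value of $V$ changes by at most $v$ under these maps and during a sampling period.

Consequently, the maps leave $\{V \le \bar V\}$ and $\{V \le 2v\}$ invariant, and carry the first set into the second in at most $\lceil 4\bar V/(\delta\bar w) \rceil$ iterations. For $P$, this gives 1) with $T = 4\bar V/\bar w+1$. For $P_d$, Horn's theorem gives a fixed point $x \in \ball_r$, that is, $f(x,\kappa(x)) = d$. This is 2).
\end{IEEEproof}

The next theorem shows that sampling cannot be removed from Corollary \ref{cor:stab}.

\begin{theorem}\label{thm:gap}
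There are $m \le 6$ and smooth vector fields $f_0,\dots,f_m$ on $\R^7$, vanishing at the origin, such that \eqref{eqn:sys} has the following properties.
\begin{enumerate}
\item[1)] For a closed ball $\U \subset \R^m$, it has a CLF that is locally Lipschitz and differentiable on all of $\R^7$. Hence, it is practically stabilizable by smooth sample-and-hold feedbacks, as in Corollary \ref{cor:stab}.
\item[2)] For every $r>0$ and every continuous $\kappa: \ball_r \setminus \{0\} \to \R^m$, the equation $\dot x = f(x,\kappa(x))$ has a solution that stays in a compact subset of $\ball_r \setminus \{0\}$ for all $t \ge 0$.
\item[3)] Let all locally bounded measurable $\R^m$-valued inputs be admitted. There is a bi-Lipschitz homeomorphism $\Phi$ of $\R^7$, with $\Phi(0)=0$ and $\Phi,\Phi^{-1}$ differentiable on $\Omega$, such that $x(\cdot)$ is a trajectory of \eqref{eqn:sys} if and only if $\Phi(x(\cdot))$ is a trajectory of
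\begin{equation}
 \dot x = -\nu(x)\,x + \textstyle\sum_{i=1}^m u_i f_i(x).
 \label{eqn:reference}
\end{equation}
Here, $\nu$ is smooth on $\R^7$ and positive on $\Omega$, so \eqref{eqn:reference} is globally asymptotically stable for $u=0$.
\end{enumerate}
\end{theorem}

\begin{IEEEproof}
The first two steps produce a vector field on $\R^6$ that cannot be deformed into a constant one, within a given subspace of velocities, without trapping a solution. The third builds a control system in a box in which each continuous feedback performs such a deformation. The last two place copies of the box at all scales and verify the claims.

\textbf{Step 1. A minimal exotic diffeomorphism}

For $0 \le l \le 6$, let $E_l \subset \R^6$ be spanned by the basis vectors $e_1,\dots,e_l$. A diffeomorphism $\varphi$ of $\R^6$ is \emph{of type $l$} if $\varphi(p) - p \in E_l$ for all $p$. Every diffeomorphism is of type $6$, and only the identity is of type $0$. By Milnor's theorem, there is a least $m \in \{1,\dots,6\}$ for which an exotic $\varphi$ of type $m$ exists. After conjugation by a dilation, $\varphi$ is supported in $(-1,1)^6$.

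Put $E := E_m \cong \R^m$ and $e := e_m$. Write $p=(y,z)$, where $z := p_m$, and $y \in \R^5$ collects the other coordinates. The derivative $D\varphi(p)$ maps $E$ onto itself. Thus,
\[
 Y^*(p) := -D\varphi(p)^{-1} e
\]
is a smooth $E$-valued field, equal to $-e$ outside $(-1,1)^6$.

\textbf{Step 2. Trapping}

Let $C := [-2,2]^6$.

\emph{Claim}: Let $Y_s(p) \in E$ be continuous in $(s,p) \in [0,1] \times \R^6$, with $Y_0 = Y^*$, $Y_1 = -e$, and $Y_s = -e$ outside $C$. Then, for some $s$, the equation $\dot p = Y_s(p)$ has a solution that stays in $C$ for all $t \ge 0$.

Suppose the contrary. Then there are $T,\eps>0$ such that, for any continuous family within uniform distance $\eps$ of $Y$, no solution stays in $C$ on a time interval of length $T$. Otherwise, letting $T \to \infty$ and $\eps \to 0$, compactness of $[0,1]$ and the Arzel\`a--Ascoli theorem would give a solution as in the claim.

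The map $Y_s + e - (1-s)(Y^*+e)$ vanishes outside $(0,1) \times \operatorname{int} C$. It is therefore a uniform limit of smooth $E$-valued maps with compact support in that open set. Hence, $Y$ may be assumed smooth, with the bound $T$ retained.

Each field $Y_s$ is bounded, and so complete. Outside the convex set $C$, solutions move along straight lines, so they cannot return to $C$ after leaving it. The times that a solution spends in $C$ thus form an interval, possibly empty, of length less than $T$. It follows that $z \to \mp\infty$ as $t \to \pm\infty$. Each orbit therefore meets the hyperplane $\{z=3\}$, and does so exactly once, since $\dot z=-1$ there.

Let $\Psi_s(y,z)$ be the value at time $3-z$ of the solution of $\dot p = Y_s(p)$ starting at $(y,3)$. By the above, $\Psi_s$ is a bijection of $\R^6$. Since $Y_s$ is transversal to $\{z=3\}$, it is a diffeomorphism. It is of type $m$ and smooth in $s$, and
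\[
 \Psi_0 = \varphi^{-1}, \qquad \Psi_1 = \id .
\]
Furthermore, $\Psi_s(y,z) = (y,z)$ if $z \ge 2$ or $y \notin [-2,2]^5$. A solution from $(y,3)$ is outside $C$ from time $1+T$ on, so
\[
 \Psi_s(y,z) = \big(h_s(y),\, z + c_s(y)\big), \quad z \le 2-T,
\]
with $h_s(y),c_s(y)$ smooth in $(s,y)$. Outside $[-2,2]^5$, one has $h_s = \id$ and $c_s=0$. As $\Psi_s$ is a diffeomorphism, $h_s$ is an injective local diffeomorphism. Being proper, it is a diffeomorphism of $\R^5$. It changes only the coordinates $p_1,\dots,p_{m-1}$. Also, $h_0=h_1=\id$ and $c_0=c_1=0$.

Choose a smooth $\lambda:\R \to [0,1]$, equal to $1$ near $-\infty$ and to $0$ near $+\infty$, with $\sup|\lambda'| \cdot \sup_{s,y}|c_s(y)|<1$. Then
\begin{align*}
 A_s(y,z) &:= \big(h_{s\lambda(z)}(y),\, z\big), \\
 B_s(y,z) &:= \big(y,\, z+\lambda(z)c_s(y)\big)
\end{align*}
are smooth families of diffeomorphisms, with $A_0=B_0=B_1=\id$. The maps $A_s \circ B_s$ and $\Psi_s$ coincide for $y \notin [-2,2]^5$, and for large $|z|$, uniformly in $s$. Therefore,
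\[
 s \mapsto \Psi_s^{-1} \circ A_s \circ B_s
\]
is an isotopy from $\varphi$ to $A_1$ supported in a fixed compact set. So $A_1$ is exotic. But $A_1$ preserves $z$, and is thus of type $m-1$. This contradicts the choice of $m$ and proves the claim.

\textbf{Step 3. A control system in a box}

Let $\xi = (p,s) \in \R^6 \times \R$, regard $E$ as a subspace of $\R^6 \times \{0\}$, and put $Z := C \times [-2,2]$. Choose a smooth $\sigma: \R \to [0,1]$, positive exactly on $(-1,1)$, with $\sigma(0)=1$. Define
\[
 H(p,s) := \begin{cases}
 \big(\sigma(s)\,\varphi(p/\sigma(s)),\, s\big), & |s|<1, \\
 (p,s), & |s| \ge 1 .
 \end{cases}
\]
The same formula with $\varphi^{-1}$ gives the inverse of $H$. Only points with $|s|<1$ and $p \in \sigma(s)(-1,1)^6$ are moved. Hence, $H$ is smooth away from the two \emph{tips} $(0,\pm1)$. Since
\[
 \|H(\xi) - \xi\| \le \mathrm{const}\cdot\sigma(s) = o(|s \mp 1|), \quad s \to \pm 1,
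\]
$H$ is differentiable at the tips too, with derivative $I$.

For $|s|<1$ and $p' := p/\sigma(s)$, the first component of $H$ has the partial derivatives $D\varphi(p')$ and $\sigma'(s)(\varphi(p') - D\varphi(p')p')$. Both are bounded. The same holds for $H^{-1}$. Thus, $H$ and $H^{-1}$ are everywhere differentiable with bounded derivatives, and these derivatives map $E$ onto $E$. The field
\[
 X(\xi) := -DH(\xi)^{-1}e
\]
is bounded, $E$-valued, smooth away from the tips, and equal to $-e$ outside $[-1,1]^7$. Moreover, $X(p,0) = Y^*(p)$.

Let $\rho(p,s) := \chi(p)\beta(s)$, where $\chi,\beta$ are smooth with values in $[0,1]$. Here, $\chi=1$ on $[-1,1]^6$ and $\chi$ is supported in $\operatorname{int} C$, while $\beta=1$ near $\pm1$ and $\beta$ is supported in $(-2,0) \cup (0,2)$. Then $\rho \circ H = \rho$. Define, for $u \in E \cong \R^m$,
\begin{equation}
 g(\xi,u) := (1-\rho(\xi))X(\xi) + \rho(\xi)(u-e).
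 \label{eqn:box}
\end{equation}
This control-affine field is smooth, because $\rho=1$ near the tips. It is $E$-valued, and equals $-e$ outside $\operatorname{int} Z$. Writing $g = X + \rho\,(u-X-e)$ gives
\begin{equation}
 \begin{aligned}
 DH(\xi)\,g(\xi,u) &= -e + \rho(H(\xi))\,\tilde u, \\
 \tilde u &:= DH(\xi)\big(u - X(\xi) - e\big).
 \end{aligned}
 \label{eqn:conj}
\end{equation}
The map $u \mapsto \tilde u$ is an affine bijection of $E$. Its coefficients, and those of its inverse, are bounded Borel functions of $\xi$.

\textbf{Step 4. Boxes at all scales}

Repeat the construction by translation in the disjoint boxes $Z_j := Z+6je$, $j \in \Z$, and keep the names $H,X,\rho,g$. Outside the boxes, $H=\id$, $\rho=0$ and $X=g=-e$. The map
\[
 \psi(y,z,s) := \exp(z)\,\frac{(1,y,s)}{\|(1,y,s)\|}
\]
is a diffeomorphism of $\R^7$ onto the half-space $\{x_1>0\}$. It carries the field $-e$ to $-x$, and the translation by $6e$ to the dilation by $\exp(6)$. The compact sets $\psi(Z_j)$ form a locally finite family in $\Omega$.

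On the half-space, let $\tilde f_0$ be the push-forward of $g(\cdot,0)$ under $\psi$, let $\tilde f_i$ be that of $\rho e_i$, $1 \le i \le m$, and put $\Phi := \psi \circ H \circ \psi^{-1}$. Elsewhere, put $\tilde f_0(x) := -x$, $\tilde f_i := 0$ and $\Phi := \id$.

All these maps commute with the dilation by $\exp(6)$. The fields $\tilde f_i$ are smooth on $\Omega$, so each of their derivatives grows at most like a power of $1/\|x\|$ as $x \to 0$. Likewise, $\Phi$ and $\Phi^{-1}$ have bounded derivatives on $\Omega$, and $\|\Phi(x)\|/\|x\|$ lies between two positive constants. Hence, $\Phi$ is bi-Lipschitz.

Take a smooth $\theta:\R \to \R$ with $\theta=0$ on $[-2,2]$ and $\theta(z+6) = \theta(z)+6$, and set
\[
 \nu(x) := \exp\big(-\exp(-\theta(\ln\|x\|))\big), \quad \nu(0) := 0 .
\]
As $x \to 0$, this function and its derivatives decay faster than any power of $\|x\|$. Thus, $\nu$ and the fields
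\[
 f_i := \nu \tilde f_i, \quad 0 \le i \le m,
\]
are smooth on $\R^7$ and vanish at the origin. The function $\nu$ is a positive constant on each $\psi(Z_j)$. In particular, $\nu \circ \Phi = \nu$.

\textbf{Step 5. Verification}

By \eqref{eqn:conj}, for all $x \in \Omega$,
\begin{equation}
 D\Phi(x)f(x,u) = -\nu(\Phi(x))\Phi(x) + \textstyle\sum_{i=1}^m \tilde u_i f_i(\Phi(x)),
 \label{eqn:conj-global}
\end{equation}
where $\tilde u = u$ outside the sets $\psi(Z_j)$. In both \eqref{eqn:sys} and \eqref{eqn:reference}, a trajectory is either identically zero or contained in $\Omega$. The maps $\Phi,\Phi^{-1}$ preserve absolute continuity, and the substitution $u \leftrightarrow \tilde u$ preserves measurability and local boundedness. The chain rule and \eqref{eqn:conj-global} now give 3).

Let $V(x) := \|\Phi(x)\|^2$. This function is proper, positive-definite and locally Lipschitz. It is differentiable on $\Omega$, and at the origin because $V(x) = O(\|x\|^2)$. Let $\U$ be a closed ball containing all values of $X+e$, including zero. For each $x \in \Omega$, the input $u$ with $\tilde u=0$ lies in $\U$, and \eqref{eqn:conj-global} gives
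\[
 D_{f(x,u)}V(x) = -2\nu(x)V(x).
\]
So \eqref{eqn:dec} holds with $w = 2\nu V$. This proves 1).

Finally, let $\kappa$ be as in 2). Choose $j$ with $\psi(Z_j) \subset \ball_r$. For $s \in [0,1]$, define
\[
 Y_s(p) := g\big((p,2s),\, \kappa(\psi(p+6je,2s))\big), \quad p \in C,
\]
and $Y_s := -e$ outside $C$. This family is continuous and $E$-valued. Since $\rho(p,0) = \rho(p,2) = 0$, one has $Y_0=Y^*$ and $Y_1=-e$, whatever $\kappa$ is. By Step 2, some $Y_s$ has a solution $p(t)$ that stays in $C$. After a constant rescaling of time, $\psi(p(t)+6je,2s)$ is a closed-loop solution that stays in $\psi(Z_j)$. This proves 2).
\end{IEEEproof}

\begin{remark}
The system of Theorem \ref{thm:gap} satisfies the conditions of Brockett and Coron, because $f(x,0) = -\nu(x)x$ has degree $-1$ on the spheres $\|x\| = \exp(6j+3)$. By 2) and Artstein's theorem, it has no $C^1$ CLF.
\end{remark}

\begin{remark}
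If only the box $Z_0$ is used, the same proof excludes global continuous stabilization, while $V$ is smooth except at two points and differentiable at both. Two discontinuities of the gradient thus suffice to invalidate Artstein's theorem.
\end{remark}

\section{Discussion}\label{sec:discussion}

The two theorems separate the roles of convergence and uniformity in \eqref{eqn:dini}. Uniform convergence gives a $C^1$ CLF, and so a continuous feedback on $\Omega$ in continuous time. Under pointwise convergence, contractibility of the descent sets is exactly what smooth sampled feedbacks require. In Theorem \ref{thm:gap}, the descent sets are even convex, and still no continuous stabilizing feedback exists in continuous time. The smooth feedbacks therefore cannot be obtained by discretizing a continuous-time design.

Theorem \ref{thm:criterion} also constrains approximate optimizers. Consider the optimization-based feedback, which minimizes $V(x^+_\delta(x,u))$ over $u \in \U$ \cite{Braun,Osinenko-survey}. By the case $k=0$, the minimum is at most $V(x) - \delta(w(x)-\eta/2)$ on a given compact $\X \subset \Omega$ for small $\delta$. Any routine that solves this problem with accuracy $\delta\eta/2$ thus returns a $(\delta,\eta)$-feedback. The lower bound of Remark \ref{rem:dimension} applies to all such routines, regardless of their implementation.

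Part 3) of Theorem \ref{thm:gap} limits the search for a converse to Brockett's theorem. The systems \eqref{eqn:sys} and \eqref{eqn:reference} are smooth, share their input fields, and have the same time-parametrized trajectories up to a bi-Lipschitz homeomorphism. Only one of them is continuously stabilizable. No condition that is invariant under this equivalence can be both necessary and sufficient for continuous static stabilizability of smooth control-affine systems on $\R^7$.

The criterion concerns a given pair $(V,w)$. It is not claimed that every system with smooth sampled stabilizers has a CLF with contractible descent sets. The feedbacks depend on $\delta$, and no bound on their derivatives is obtained. Affinity in the input is used in both directions of the proof. Whether Theorem \ref{thm:gap} has an analytic counterpart, or one in dimension below seven, is left open.

\section{Case study}\label{sec:case}

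The criterion is now evaluated for the example of \cite{Braun,OBS}, the nonholonomic integrator
\[
 \dot x_1 = u_1, \quad \dot x_2 = u_2, \quad \dot x_3 = x_1u_2 - x_2u_1,
\]
with $\U = [-1,1]^2$ and
\[
 V(x) = (\varrho - |x_3|)^2 + x_3^2, \quad \varrho := (x_1^2+x_2^2)^{1/2}.
\]
Assumption \ref{asm:dir} holds, since $V$ is a polynomial in the convex functions $\varrho$ and $|x_3|$. Take the rate
\[
 w(x) := 2\min\Big\{\|x\|, \sqrt{(\varrho-|x_3|)^2 + \varrho^2(2|x_3|-\varrho)^2}\Big\},
\]
which is continuous and positive on $\Omega$. For $\varrho>0$, use the rotated inputs
\[
 u_r := \tfrac{x_1u_1+x_2u_2}{\varrho}, \quad u_a := \tfrac{x_1u_2-x_2u_1}{\varrho}.
\]

\emph{Case 1}: $\varrho>0$, $x_3 \ne 0$. Then $D_{f(x,u)}V(x)$ equals
\[
 2(\varrho-|x_3|)\,u_r + 2\varrho(2|x_3|-\varrho)\operatorname{sgn}(x_3)\,u_a .
\]
This linear form has norm at least $w(x)$, and $\U$ contains the unit disc. The descent sets are convex and non-empty.

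\emph{Case 2}: $\varrho>0$, $x_3=0$. Then $w(x) = 2\varrho$ and
\[
 D_{f(x,u)}V(x) = 2\varrho u_r - 2\varrho^2|u_a| .
\]
Each descent set is a union of two convex sets that share the point $(u_r,u_a) = (-1,0)$. It is contractible.

\emph{Case 3}: $\varrho=0$, $x_3 \ne 0$. Then $w(x) = 2|x_3|$ and $D_{f(x,u)}V(x) = -2|x_3|\,\|u\|$, so that
\[
 \Des_\eta(x) = \Big\{ u \in \U : \|u\| > 1 - \tfrac{\eta}{2|x_3|} \Big\}.
\]
This set is path-connected for every $\eta$. For $\eta \le 2|x_3|$, it is homotopy equivalent to a circle.

Thus, (a) holds for $k=1$ and fails for $k=2$. Although $V$ is non-differentiable along a plane, its decay is realized by feedbacks that are smooth outside finitely many line segments. By Remark \ref{rem:dimension}, a discontinuity set of positive length cannot be avoided. Changing the CLF does not restore continuity. Brockett's condition fails for this system, so, by Corollary \ref{cor:stab}, each CLF satisfying Assumption \ref{asm:dir} has a non-contractible descent set. In particular, no CLF in the sense of Section \ref{sec:prelim} is differentiable throughout $\Omega$.

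\section{Conclusion}

For control-affine systems with compact convex input sets and locally Lipschitz, directionally differentiable CLFs, the regularity of the sample-and-hold feedbacks that approximately realize a given decay rate was characterized by the pointwise connectivity of the descent sets. A smooth system in dimension seven shows that smooth sampled feedbacks can stabilize practically where no continuous static feedback stabilizes in continuous time. The same system shows that Artstein's theorem needs continuity of the gradient, and that continuous stabilizability is not invariant under trajectory-preserving homeomorphisms.

\section*{Appendix}

\begin{lemma}\label{lem:concat}
In the setting of Theorem \ref{thm:criterion}, $\Var{j}$ implies $\Fix{j}$.
\end{lemma}

\begin{IEEEproof}
Fix $\X$ and $\eta$. Let $\X' \subset \Omega$ be the closed $d$-neighborhood of $\X$ for a small $d>0$. Let $\bar f$ and $W$ bound $\|f\|$ and $w$ on $\X' \times \U$ and $\X'$, respectively. Let $L_f,L_V$ be Lipschitz constants of $f,V$ in the state on $\X'$. Choose $\delta_0>0$ such that
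\[
 \bar f\delta_0 \le d, \qquad L_VL_f\bar f\delta_0 \le \eta/4,
\]
and such that $w$ varies by at most $\eta/4$ between points of $\X'$ at distance at most $\bar f\delta_0$. Given $t_0$, choose $h_+>0$ with
\[
 (L_V\bar f+W)\,h_+ \le \eta t_0/4,
\]
and take $h_-$ from $\Var{j}$ for the data $\X',\eta/4,h_+$.

Given $K,\gamma$, put $\gamma_0 := \gamma$ and $T_0 := 0$. Recursively, let $h_i,u_i$ be the maps that $\Var{j}$ provides for $\gamma_i$, and define continuous maps on $K$ by
\begin{align*}
 T_{i+1} &:= \min\{T_i+h_i,\, \delta_0\}, \\
 \gamma_{i+1} &:= \gamma_i + (T_{i+1}-T_i)\,f(\gamma_i,u_i).
\end{align*}
By induction, $\|\gamma_i-\gamma\| \le \bar f T_i \le d$, so $\gamma_i$ takes values in $\X'$ and the recursion is well defined. For $J := \lceil \delta_0/h_- \rceil$, one has $T_J \equiv \delta_0$. For $t \in [t_0,\delta_0]$, put
\begin{align*}
 \ell_i(a,t) &:= \min\{T_{i+1}(a),t\} - \min\{T_i(a),t\}, \\
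 v(a,t) &:= \tfrac1t \textstyle\sum_{i<J} \ell_i(a,t)\,u_i(a).
\end{align*}
The $\ell_i$ are continuous, non-negative and sum to $t$. Hence, $v$ is continuous with values in $\U$.

Fix $(a,t)$ and omit these arguments. Let $l$ be the index with $T_l<t \le T_{l+1}$. The steps with $i<l$ are not truncated, so
\[
 V(\gamma_l) - V(\gamma) \le \sum_{i<l} h_i\big(\tfrac{\eta}{4} - w(\gamma_i)\big) \le T_l\big(\tfrac{\eta}{2} - w(\gamma)\big).
\]
The point $y := \gamma + \sum_i \ell_i f(\gamma_i,u_i)$ lies in $\X'$ and equals $\gamma_l + (t-T_l)f(\gamma_l,u_l)$. Since $t-T_l \le h_+$,
\begin{align*}
 V(y) - V(\gamma) &\le t\big(\tfrac{\eta}{2} - w(\gamma)\big) + (L_V\bar f+W)h_+ \\
 &\le t\big(\tfrac{3\eta}{4} - w(\gamma)\big).
\end{align*}
Affinity in the input gives $tf(\gamma,v) = \sum_i \ell_i f(\gamma,u_i)$. Therefore, the point $\gamma+tf(\gamma,v) \in \X'$ is within $L_f\bar f t^2$ of $y$. The values of $V$ at the two points differ by at most $t\eta/4$, and so $Q(\gamma,t,v) \le \eta$.
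\end{IEEEproof}

\begin{lemma}\label{lem:position}
Let $j \le k \le n$, let $B$ be the closed unit ball of $\R^j$, and let $\Sigma \subset \R^n$ satisfy $\Haus^{n-k}(\Sigma)=0$. Then every continuous $\xi:B \to \R^n$ is a uniform limit of continuous maps $B \to \R^n \setminus \Sigma$.
\end{lemma}

\begin{IEEEproof}
For $k=n$, the set $\Sigma$ is empty. Let $k<n$. By approximation, $\xi$ may be assumed Lipschitz. Then, for $0<d \le 1$, the set $\xi(B)$ is covered by at most $\mathrm{const}\cdot d^{-k}$ balls of radius $d$. Cover $\Sigma$ by balls of radii $d_i \in (0,1]$ with $\sum_i d_i^{n-k}$ arbitrarily small. The set of differences $\Sigma - \xi(B)$ has outer Lebesgue measure at most $\mathrm{const}\cdot\sum_i d_i^{-k}d_i^{n}$, and is therefore null. There are thus arbitrarily small vectors $c$ outside it, and for each of them $\xi+c$ avoids $\Sigma$.
\end{IEEEproof}

\end{document}
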